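\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tJ}{\tilde J}
\newcommand{\tM}{\tilde M}
\newcommand{\tV}{\tilde V}
\newcommand{\re}{\operatorname{Re}}
\renewcommand{\labelenumi}{(\alph{enumi})}

\title{Temporal Difference Policy Evaluation\\ Preserves Exactly One Moment Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask which properties of a probability distribution survive when the moments of an episodic cumulative reward are approximated by temporal differences (TD) with linear features. If the features include a constant, the TD(0) variance at the initial state is never negative, and no other inequality among the moments is preserved. We derive this from an exact description of the signed distributions that TD produces for aperiodic integer returns. We also show that signed state aggregation is the only architecture that keeps the variance nonnegative at all states, that the existing LSTD($\lambda$) method loses even this guarantee, and that a second eligibility trace restores it.
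\end{abstract}

\section{Introduction}

Risk sensitive Reinforcement Learning (RL) needs more than the expected cumulative reward $J$, and the most common addition is its variance $V$. \citet{tamar13,tamar16} estimate it by projecting the equations of \citet{sobel} for $J$ and for the second moment $M$ onto two linear feature spaces, and setting $\tV=\tM-\tJ^2$. They observed that $\tV$ can be negative, and added constraints to prevent this. A similar defect appears when the whole distribution is learned with linear features, where the fixed point is only a signed measure \citep{bellemare19,lyle,peng25}.

In this work we ask how far the defect goes: \emph{which moments can a Temporal Difference (TD) method report, and which features make its variance nonnegative?} We give three answers.
\begin{enumerate}
\item At the initial distribution the TD(0) variance is nonnegative, for all features that include a constant. The same holds for Least Squares TD (LSTD) at every sample size.
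\item Nonnegativity at all states holds exactly for \emph{signed aggregation}. The multistep method of \citet{tamar13} can fail even with non-overlapping tiles, and we give one that cannot.
\item No other moment inequality survives. Any real numbers $m_1,\dots,m_k$ with $m_2>m_1^2$ are the TD(0) moments at the initial state of some problem.
\end{enumerate}
The last statement follows from our main result, Theorem~\ref{th:main}. A true characteristic function is positive definite, and in particular has modulus at most one. TD retains the bound on the modulus. Conversely, every normalized real rational function that satisfies the bound in a strict form is \emph{exactly} the TD solution of a finite problem, whose true return may have any finitely supported integer law with the same mean.

Our construction rests on the following observation. While no reward is collected, a closed path of the feature vector contributes its quadratic variation to the symmetric part of the LSTD matrix, and its enclosed area to the skew part. These can be chosen independently, which lets us build any strictly passive linear system into the features.

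Earlier work on the variance concerns convergence and error bounds \citep{prashanth,tamar16,peng26}, or a direct estimator driven by squared TD errors \citep{sherstan}. Higher moments and characteristic functions were treated by \citet{bennett} and \citet{farahmand}, and \citet{bringas} keep the learned moments valid through a nonlinear parametrization. To our knowledge, neither the attainable fixed points nor the features that guarantee a nonnegative variance have been characterized. The closest results in spirit are those of \citet{hutter}, on features that guarantee convergence, and of \citet{ocinneide}, on the true laws of absorption times. Our bound on the modulus is an energy argument of the kind used in passive model reduction \citep{prima}, and it has an analogue for return times of quantum walks \citep{grunbaum}.

Section~\ref{sec:background} fixes the setting. Sections~\ref{sec:initial}, \ref{sec:features} and~\ref{sec:higher} establish (a), (b) and (c). Section~\ref{sec:examples} solves two small examples, and Section~\ref{sec:conclusion} lists what remains open.

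\section{Framework and Background}\label{sec:background}

A fixed policy induces a Markov chain on $X=\{1,\dots,n\}$ and a terminal state $x^*$. Let $P$ be the transition matrix restricted to $X$, let $\zeta$ be the distribution of $x_0$, and let $\tau$ be the hitting time of $x^*$. The symbol $\sum_t$ denotes a sum over $0\le t<\tau$, and $q(x)$ is the expected number of visits to $x$.
\begin{assumption}\label{as:standing}
The terminal state can be reached from every state, $q(x)>0$ for all $x\in X$, and each feature matrix has full column rank.
\end{assumption}
This assumption is in force throughout. Note that $q^T(I-P)=\zeta^T$.

A transition from $x$ to $y$ earns the reward $r(x,y)$. We call $r$ a \emph{state reward} if it depends on $x$ alone, as in \citet{tamar13}. Put $r_t=r(x_t,x_{t+1})$ and $B=\sum_t r_t$. The functions $J$, $M$ and $V$ are the mean, second moment and variance of $B$ given $x_0$.

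Functions on $X$ are extended by zero at $x^*$ unless we say otherwise, and their products are pointwise. For a function $g$ of a transition we write $g_t=g(x_t,x_{t+1})$ and $\bar g(x)=\E[g_0\mid x_0=x]$. Orthogonality refers to
\[
\langle f,g\rangle=\sum_x q(x)f(x)g(x)=\E\sum_t f(x_t)g(x_t).
\]
The features $\phi_J$ and $\phi_M$ span subspaces $S_J,S_M\subset\R^n$, with orthogonal projections $\Pi_J,\Pi_M$. Given $\tJ\in S_J$ and $\tM\in S_M$, the TD errors are
\begin{align*}
\delta(x,y)&=r(x,y)+\tJ(y)-\tJ(x),\\
\delta^M(x,y)&=r(x,y)^2+2r(x,y)\tJ(y)+\tM(y)-\tM(x).
\end{align*}
Let $0\le\lambda<1$ and $N=(I-\lambda P)^{-1}$. The projected equations of \citet{tamar13} read
\begin{equation}\label{eq:plugin}
N\bar\delta\perp S_J,\qquad N\overline{\delta^M}\perp S_M .
\end{equation}
We call \eqref{eq:plugin} the \emph{plug-in scheme}, since its second equation treats $\tJ$ as part of a fixed reward. The case $\lambda=0$ gives the common limit of their TD(0) and LSTD algorithms.

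\section{Positive Variance at the Initial Distribution}\label{sec:initial}

In this section we rewrite the projected equation for $\tM$ as an equation for $\tV=\tM-\tJ^2$. We first introduce a second multistep scheme, so that the two can be analyzed together.

\subsection{A Multistep Equation for $J$ and $M$ Jointly}

Let $L\ge1$ be independent of the chain, with $\Pr(L>t)=\lambda^t$. After time $\tau$ the chain stays at $x^*$ and earns nothing. Write $B_t=r_0+\dots+r_{t-1}$. The \emph{joint scheme} is
\begin{equation}\label{eq:joint}
N\bar\delta\perp S_J,\qquad
\tM=\Pi_M\,\E\big[B_L^2+2B_L\tJ(x_L)+\tM(x_L)\,\big|\,x_0=\cdot\,\big].
\end{equation}
It bootstraps both moments at the same random time, and it coincides with \eqref{eq:plugin} when $\lambda=0$. The expression in brackets telescopes to $\tM(x_0)+\sum_{t<L}(\delta^M_t+2B_t\delta_t)$. The second equation is therefore
\[
\E\sum_t\big(e_t\delta^M_t+2e'_t\delta_t\big)=0,\qquad
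e_t=\lambda e_{t-1}+\phi_M(x_t),\quad e'_t=\lambda(e'_{t-1}+r_{t-1}e_{t-1}),
\]
with $e_0=\phi_M(x_0)$ and $e'_0=0$. Dropping the trace $e'$ gives the plug-in scheme. The extra term is the second moment form of the path dependent TD error of \citet{tang}.

Both schemes have unique solutions. Indeed, for $f\ne0$ and $k\ge1$,
\[
2\langle f,(I-P^k)f\rangle\ge\E\sum_t\big(f(x_t)-f(x_{t+k})\big)^2>0,
\]
because the last visit to a state with $f\neq0$ contributes to the sum. The matrix $P^{(\lambda)}=\E P^L$ satisfies $I-P^{(\lambda)}=N(I-P)$, and averaging over $k$ gives
\begin{equation}\label{eq:pd}
\langle f,(I-P^{(\lambda)})f\rangle>0\qquad\text{for } f\ne0.
\end{equation}

\subsection{An Equation for the Approximate Variance}

Let $D=\sum_{t<L}\delta_t$ and $s(x)=\E[D^2\mid x_0=x]$.
\begin{lemma}\label{lem:variance}
The joint and the plug-in schemes satisfy, respectively,
\begin{align}
(I-P^{(\lambda)})\tV-s-2\tJ\,(N\bar\delta)&\perp S_M,\label{eq:Vjoint}\\
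(I-P^{(\lambda)})\tV-N\overline{\delta^2}-2N(\tJ\bar\delta)&\perp S_M.\label{eq:Vplugin}
\end{align}
\end{lemma}
\begin{proof}
Since $B_L+\tJ(x_L)=\tJ(x_0)+D$, the bracket in \eqref{eq:joint} equals $(\tJ(x_0)+D)^2+\tV(x_L)$. The conditional mean of $D$ is $N\bar\delta$, and \eqref{eq:Vjoint} follows. The same expansion for a single step is
\begin{equation}\label{eq:step}
\delta^M(x,y)=\delta(x,y)^2+2\tJ(x)\delta(x,y)+\tV(y)-\tV(x).
\end{equation}
Substituting it in \eqref{eq:plugin} gives \eqref{eq:Vplugin}.
\end{proof}

\begin{theorem}\label{th:initial}
Let $1\in S_M$ and let $S_J$ be arbitrary. The joint scheme satisfies $\zeta^TN\tV=\langle 1,s\rangle\ge0$. In particular, for $\lambda=0$,
\begin{equation}\label{eq:identity}
\E\,\tV(x_0)=\E\sum_t\delta_t^2 .
\end{equation}
Identity \eqref{eq:identity} also holds for LSTD on any finite set of complete trajectories, with $\E$ the empirical average.
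\end{theorem}
\begin{proof}
Take the inner product of \eqref{eq:Vjoint} with $1$, and use $q^T(I-P^{(\lambda)})=\zeta^TN$ and $\langle\tJ,N\bar\delta\rangle=0$. For the last claim, sum \eqref{eq:step} along a trajectory:
\[
\tV(x_0)=\sum_t\delta_t^2+2\sum_t\tJ(x_t)\delta_t-\sum_t\delta^M_t.
\]
The LSTD equations make the empirical averages of the last two sums vanish.
\end{proof}

The right side of \eqref{eq:identity} is also the initial value of the direct estimator of \citet{sherstan}, which runs TD with the reward $\delta^2$. The direct and indirect methods thus agree at the initial distribution as soon as both have a constant feature.

\section{Positive Variance as a Property of the Features}\label{sec:features}

We now ask for $\tV\ge0$ at every state. To exclude states at which $\tJ$ is forced to vanish, we assume in this section that $\phi_J(x)\ne0$ for all $x\in X$.

\begin{definition}
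The pair $(S_J,S_M)$ is a \emph{signed aggregation} if $S_M$ consists of the functions that are constant on the cells of a partition of $X$, and $S_J=\sigma S_M$ for some $\sigma:X\to\{-1,1\}$.
\end{definition}
For $\sigma=1$ this is ordinary aggregation, where TD(0) is known to solve a smaller Markov chain \citep{singh}. With general signs it is signed hashing of the states \citep{weinberger,bellemare12}, the signs being dropped for the second moment.

\begin{theorem}\label{th:features}
\emph{(a)} With a signed aggregation, the joint scheme gives $\tV\ge0$ for every chain, every reward and every $\lambda$.

\emph{(b)} Fix any chain and any $\lambda$, with $\lambda>0$ or $\zeta$ of full support, and let $1\in S_M$. If the joint scheme gives $\tV\ge0$ for every reward, then the features are a signed aggregation.

\emph{(c)} Without assuming $1\in S_M$, the same conclusion holds if, for some $\lambda$, the joint scheme gives $\tV\ge0$ for every chain and every state reward.
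\end{theorem}

The proof of necessity perturbs a shaping reward \citep{ng}, following the multiplicative domain argument of \citet{choi}.

\begin{proof}
(a) We have $\tJ^2\in S_M$, so $\tV\in S_M$. We also have $\tJ S_M\subset S_J$, so $\tJ\,(N\bar\delta)\perp S_M$. Hence \eqref{eq:Vjoint} becomes $\tV=\Pi_M(s+P^{(\lambda)}\tV)$. Since $\Pi_M$ averages over cells, $\Pi_MP^{(\lambda)}$ is substochastic. By \eqref{eq:pd} it does not have the eigenvalue $1$, so by Perron--Frobenius its spectral radius is below $1$. Thus $\tV=\sum_{k\ge0}(\Pi_MP^{(\lambda)})^k\Pi_Ms\ge0$.

(b) Take $f\in S_J$, a function $g$ with $Ng\perp S_J$, and $\epsilon\in\R$. Consider the reward
\begin{equation}\label{eq:test}
r(x,y)=f(x)-f(y)+\epsilon g(x).
\end{equation}
By uniqueness $\tJ=f$, and $\delta(x,y)=\epsilon g(x)$. For $\epsilon=0$, Theorem~\ref{th:initial} gives $\zeta^TN\tV=0$. All entries of $\zeta^TN$ are positive, so $\tV=0$ and $f^2=\tM\in S_M$.

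It follows that $\tV\in S_M$ for every $\epsilon$. For $u\in\R^n$, let $Uu$ be the unique $v\in S_M$ with $(I-P^{(\lambda)})v-u\perp S_M$. The linear map $U$ has kernel $S_M^\perp$. By \eqref{eq:Vjoint},
\[
\tV=2\epsilon\,U(f\,Ng)+\epsilon^2\,Us_1,
\]
where $s_1$ is the function $s$ for $\epsilon=1$. Nonnegativity for small $\epsilon$ of both signs forces $f\,Ng\perp S_M$. As $Ng$ ranges over $S_J^\perp$, this means $fS_M\subset S_J$. Polarizing $f^2\in S_M$, we have obtained
\begin{equation}\label{eq:graded}
S_JS_J\subset S_M,\qquad S_JS_M\subset S_J .
\end{equation}

Let $\mathcal A$ be the span of $S_JS_J$. By \eqref{eq:graded}, $\mathcal A\subset S_M$ and $S_M\mathcal A\subset\mathcal A$, so $\mathcal A$ is an algebra. It contains the positive function $a=\|\phi_J(\cdot)\|^2$. Applying to $a$ a polynomial that vanishes at $0$ and equals $1$ on the values of $a$, we get $1\in\mathcal A$. Therefore $S_M=\mathcal A$. Being a subalgebra of $\R^n$ that contains $1$, it consists of the functions that are constant on the cells $X_i$ of a partition.

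By \eqref{eq:graded}, $S_J$ is the direct sum of the nonzero spaces $1_{X_i}S_J$. A nonzero element of $1_{X_i}S_J$ has a constant square on $X_i$, so it is a multiple of a sign pattern $\sigma$ there. Any other element has a constant product with $\sigma$ on $X_i$, so it is a multiple of $\sigma$ too. Hence $S_J=\sigma S_M$.

(c) Take $P=0$ and $\zeta$ uniform, so that \eqref{eq:test} is a state reward. The assumption $1\in S_M$ served only to prove $f^2\in S_M$. Now $\tV=\Pi_Mf^2-f^2\ge0$ for all $f\in S_J$, and summing over the coordinates of $\phi_J$ gives $\Pi_Ma\ge a>0$. The nonnegative function $\Pi_Mf^2-f^2$ is orthogonal to $\Pi_Ma$, so it vanishes.
\end{proof}

For $\lambda=0$ this settles the question for the original algorithms. For $\lambda>0$ the matrix $N$ acts on the product $\tJ\bar\delta$ in \eqref{eq:Vplugin}, and aggregation no longer suffices. Let $N^\dagger$ be the adjoint of $N$ for $\langle\cdot,\cdot\rangle$. The vector $(N^\dagger\phi_M)(x)$ is the mean of $e_t$ over visits to $x$, that is, the \emph{expected eligibility trace} of \citet{hasselt}.

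\begin{theorem}\label{th:plugin}
Let $0<\lambda<1$ and $1\in S_J\cap S_M$. On a given chain, the plug-in scheme gives $\tV\ge0$ for every reward if and only if $S_J=S_M$ is an aggregation and the expected eligibility traces within each cell are proportional to one another. It gives $\tV\ge0$ for every chain and every state reward if and only if $S_J=S_M$ is either $\R^n$ or the space of constants.
\end{theorem}
We defer the proof to Appendix~\ref{app:plugin}.

\section{Approximation of the Higher Moments of the Reward To Go}\label{sec:higher}

Theorem~\ref{th:initial} might suggest that TD describes a genuine random variable at the initial state. In this section we determine what it does describe. A \emph{problem} now consists of a chain with a fixed initial state $x_0$, a reward, and features $\phi$ whose span $S$ contains $1$. We take $\lambda=0$ and use $S$ for all the moments.

\subsection{The TD Generating Function}

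Following \citet{bennett}, set $\tM_0=1$ on $X\cup\{x^*\}$ and define $\tM_k\in S$ recursively by
\begin{equation}\label{eq:moments}
\E\sum_t\phi(x_t)\Big(\sum_{j=0}^k\binom kj r_t^{k-j}\tM_j(x_{t+1})-\tM_k(x_t)\Big)=0 .
\end{equation}
Thus $\tM_1=\tJ$ and $\tM_2=\tM$. For integer rewards, the TD approximation of $\E[z^B\mid x_0=\cdot\,]$ is the function $\psi_z=\phi^Tw$, with complex weights and $\psi_z(x^*)=1$, that solves
\begin{equation}\label{eq:psi}
\E\sum_t\phi(x_t)\big(z^{r_t}\psi_z(x_{t+1})-\psi_z(x_t)\big)=0 .
\end{equation}
With $\phi_t=\phi(x_t)$ and $\phi_\tau=0$, this is the system $A(z)w=b(z)$, where
\begin{equation}\label{eq:Ab}
A(z)=\E\sum_t\phi_t(\phi_t-z^{r_t}\phi_{t+1})^T,\qquad b(z)=\E\big[z^{r_{\tau-1}}\phi_{\tau-1}\big].
\end{equation}
We show below that $A(z)$ is invertible for $|z|=1$. The \emph{TD generating function} is
\[
F(z)=\psi_z(x_0)=\phi_0^TA(z)^{-1}b(z)=\sum_{j\in\mathbb Z}a_jz^j\qquad(|z|=1).
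\]
The coefficient $a_j$ is the estimate of $\Pr(B=j)$ given by linear distributional TD with an atom at every integer. Since $\psi_1=1$, differentiating \eqref{eq:psi} at $z=1$ yields \eqref{eq:moments}, so that
\[
\tM_k(x_0)=\Big(z\frac{d}{dz}\Big)^kF\,\Big|_{z=1}.
\]

\begin{definition}
A rational function $F$ with real coefficients is \emph{admissible} if $F(1)=1$ and, for some $c>0$,
\[
|F(z)|^2\le1-c\,|1-z|^2\qquad\text{for }|z|=1 .
\]
\end{definition}
If $m_k=(z\,d/dz)^kF(1)$, then $|F(e^{i\theta})|^2=1-(m_2-m_1^2)\theta^2+O(\theta^3)$. The inequality therefore says exactly that $m_2>m_1^2$ and that $|F|<1$ on the circle away from $z=1$. We call $B$ \emph{aperiodic} if the differences of its possible values have greatest common divisor one.

\begin{theorem}\label{th:main}
\emph{(a)} In every problem with integer rewards, $F$ is a real rational function with $F(1)=1$, $F'(1)=\E B$ and $|F|\le1$ on the unit circle. If $B$ is aperiodic, $F$ is admissible. If the rewards are nonnegative, $F$ has no pole in the unit disc.

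\emph{(b)} Let $F$ be admissible, and let $\rho$ be any finitely supported distribution on $\mathbb Z$ with mean $F'(1)$. There is an acyclic problem with state rewards in $\{-1,0,1\}$ in which $B$ has distribution $\rho$ and the TD generating function is $F$.

\emph{(c)} If, in addition, $F$ has no pole in the unit disc, then $F'(1)>0$. If moreover $\rho$ is supported on the nonnegative integers, then rewards in $\{0,1\}$ and $\deg F+2$ features suffice.
\end{theorem}

Since $\rho$ may be chosen aperiodic, \emph{the TD generating functions of aperiodic problems are exactly the admissible functions}. For nonnegative rewards they are exactly the admissible functions without poles in the disc. The number of features in (c) is within two of the optimum: with rewards in $\{0,1\}$ both $A$ and $b$ are affine in $z$, so $l$ features give $\deg F\le l$.

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
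Let $|z|=1$, or let $|z|\le1$ if the rewards are nonnegative. Suppose that $\psi=\phi^Tw$ satisfies \eqref{eq:psi} with some terminal value $\psi(x^*)$, and put $\Delta_t=z^{r_t}\psi(x_{t+1})-\psi(x_t)$. Expand $|\psi(x_t)+\Delta_t|^2$ and sum over $t$. The cross terms have mean zero by \eqref{eq:psi}, so
\begin{equation}\label{eq:energy}
|\psi(x^*)|^2-|\psi(x_0)|^2=\E\sum_t|\Delta_t|^2+\E\sum_t\big(1-|z|^{2r_t}\big)|\psi(x_{t+1})|^2 .
\end{equation}
Both terms on the right are nonnegative. If $A(z)w=0$, then \eqref{eq:energy} holds with $\psi(x^*)=0$, and all $\Delta_t$ vanish. Working backward along trajectories gives $\psi=0$, hence $w=0$. So $A(z)$ is invertible and $F$ has no pole at $z$. Taking $\psi(x^*)=1$ gives $|F(z)|\le1$. The constant feature gives $\E\sum_t\delta_t=0$, which is $F'(1)=\tJ(x_0)=\E B$.

Let $B$ be aperiodic. If $|z|=|F(z)|=1$, then again all $\Delta_t$ vanish. Thus $z^B=F(z)$ almost surely, and $z=1$. If $\tV(x_0)=0$, then all $\delta_t$ vanish by \eqref{eq:identity}, and $B=\tJ(x_0)$ is constant, which is excluded. Hence $F$ is admissible.
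\end{proof}

\subsection{Constructing a Problem with a Given Generating Function}

The converse needs two lemmas. The first extracts a second moment matrix from $F$, in the manner of stochastic realization theory \citep{faurre}. It is proved in Appendix~\ref{app:real}.

\begin{lemma}\label{lem:real}
Let $F$ be admissible, of degree $d$, with no pole in the unit disc. Then $\mu=F'(1)>0$, and there are $\epsilon=1/m$ with $m$ a positive integer, $\eta\in(0,1)$, $\alpha,\beta\in\R^d$, and $K\in\R^{d\times d}$ of spectral radius below one, such that
\begin{equation}\label{eq:cayley}
F=\frac{2+\epsilon-h}{2+\epsilon+(1+\epsilon)h},\qquad
h(z)=(1-z)\mu-(1-z)^2\beta^T(I-zK)^{-1}\alpha,
\end{equation}
and
\begin{equation}\label{eq:gram}
\Sigma=\begin{pmatrix}\mu&\alpha^T&\beta^T\\ \alpha&(1-\eta)I&K\\ \beta&K^T&(1-\eta)I\end{pmatrix}\succ0 .
\end{equation}
\end{lemma}

The second describes what steps without reward can add to the LSTD matrix. A \emph{loop} $\Gamma$ is a sequence $0=y_0,y_1,\dots,y_k=0$ in $\R^d$, and its matrix is $\Lambda(\Gamma)=\sum_{j<k}y_j(y_j-y_{j+1})^T$. By telescoping,
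\begin{equation}\label{eq:qv}
\Lambda(\Gamma)+\Lambda(\Gamma)^T=\sum_{j<k}(y_{j+1}-y_j)(y_{j+1}-y_j)^T .
\end{equation}

\begin{lemma}\label{lem:loop}
Every real matrix $\Lambda$ with $\Lambda+\Lambda^T\succ0$ is the matrix of a loop.
\end{lemma}
\begin{proof}
Matrices add when loops are concatenated. The loop $0,u,0$ has matrix $uu^T$, so every symmetric positive semidefinite matrix occurs. A segment from $u$ to $v$, traversed in $k$ equal steps, contributes
\begin{equation}\label{eq:segment}
-\tfrac12(u+v)(v-u)^T+\tfrac1{2k}(v-u)(v-u)^T .
\end{equation}
Hence the parallelogram $0,u,u+v,v,0$, with $k$ steps on each side, has matrix $vu^T-uv^T+(uu^T+vv^T)/k$. Finitely many parallelograms supply the skew part of $\Lambda$. For large $k$ what remains of $\Lambda$ is symmetric and positive definite.
\end{proof}

We specify problems through their trajectories. A \emph{script} is a random finite sequence $(\phi_t,r_t)_{t<\tau}$ with finitely many outcomes, in which $\phi_0$ is fixed and $r_0=0$. It defines an acyclic chain with state rewards: the first transition selects an outcome, which is then played out on its own deterministic path of states.

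\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
Apply Lemma~\ref{lem:real}. By \eqref{eq:gram} there are finitely valued random vectors $Y,Y'\in\R^d$ such that $(1,Y,Y')$ has second moment matrix $\Sigma/\mu$. For instance, add to the required mean a square root of the required covariance applied to independent random signs. Fix an integer $m'\ge1/\eta$.

The features have the form $\phi=(1,u,y)\in\R\times\R\times\R^d$. The script has four stages, and its rewards are zero except where indicated.
\begin{enumerate}
\item With $y=0$, move $u$ from $-1$ to $0$ in $m$ equal steps.
\item Draw $B\sim\rho$. Repeat $B$ times, with $u=0$ and independent copies of $(Y,Y')$: move $y$ from $0$ to $Y$ in $m'$ equal steps, then to $Y'$ in one step \emph{with reward one}, then to $0$ in $m'$ equal steps.
\item With $u=0$, move $y$ around a fixed loop $\Gamma_0$, chosen below.
\item With $y=0$, move $u$ from $0$ to $1$ in $m$ equal steps, and then terminate.
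\end{enumerate}
The cumulative reward is $B$. Let $\Lambda_1$ be the expected sum of the matrices of the loops in the second stage. By \eqref{eq:qv} and $\E B=\mu$,
\[
\Lambda_1+\Lambda_1^T=\mu\,\E\Big[(Y-Y')(Y-Y')^T+\frac{YY^T+Y'Y'^T}{m'}\Big]
=2(1-\eta)\Big(1+\frac1{m'}\Big)I-K-K^T .
\]
Since $(1-\eta)(1+1/m')<1$, the matrix $I-K-\Lambda_1$ has a positive definite symmetric part. Lemma~\ref{lem:loop} provides $\Gamma_0$ with $\Lambda(\Gamma_0)=I-K-\Lambda_1$.

To compute \eqref{eq:Ab}, write
\[
A(z)=\E\sum_t\phi_t(\phi_t-\phi_{t+1})^T+(1-z)\,\E\sum_{t:\,r_t=1}\phi_t\phi_{t+1}^T .
\]
Consider the first sum. The first and last stages together form a segment of $2m$ steps. By \eqref{eq:segment} it contributes $\left(\begin{smallmatrix}0&-2\\0&\epsilon\end{smallmatrix}\right)$ in the first two coordinates, and the terminating step adds $\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$. The middle stages contribute $I-K$ in the $y$ block. They contribute nothing elsewhere, because the first two coordinates stay at $(1,0)$ and the increments of $y$ sum to zero. The second expectation is $\mu\,\E[(1,0,Y)(1,0,Y')^T]$. Altogether,
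\[
A(z)=\begin{pmatrix}1+(1-z)\mu&-1&(1-z)\beta^T\\ 1&1+\epsilon&0\\ (1-z)\alpha&0&I-zK\end{pmatrix},\qquad
b=\begin{pmatrix}1\\1\\0\end{pmatrix},\qquad \phi_0=\begin{pmatrix}1\\-1\\0\end{pmatrix}.
\]
The matrix $A(1)$ is invertible, so the features are linearly independent. Eliminating the $y$ block from $A(z)w=b$ leaves
\[
(1+h)w_1-w_2=1,\qquad w_1+(1+\epsilon)w_2=1 .
\]
Thus $\phi_0^Tw=w_1-w_2=(2+\epsilon-h)/(2+\epsilon+(1+\epsilon)h)$, which is $F$ by \eqref{eq:cayley}.
\end{proof}

Part (b) is obtained by running two such scripts in succession, the second with negated rewards. The details are in Appendix~\ref{app:signed}.

\subsection{Moments and Percentiles}

Theorem~\ref{th:main} turns questions about the output of TD into questions about bounded functions on the circle. We give two consequences, both proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:moments}
For every $k\ge2$, as the problem ranges over all those with real rewards and nonconstant $B$, the vector $(\tM_1(x_0),\dots,\tM_k(x_0))$ ranges over exactly
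\[
\{(m_1,\dots,m_k)\in\R^k:\ m_2>m_1^2\}.
\]
\end{corollary}

\begin{corollary}\label{cor:landau}
Over all problems with nonnegative integer rewards, the TD estimate $a_0+\dots+a_k$ of $\Pr(B\le k)$ has supremum $G_k$ and infimum $-G_k$, where
\[
G_k=\sum_{j=0}^k16^{-j}\binom{2j}{j}^2\sim\frac{\log k}{\pi}.
\]
\end{corollary}
The bound in the second corollary does not depend on the number of states, the number of features, or the length of an episode.

\section{Examples}\label{sec:examples}

The chains constructed above are long, but the phenomena already appear with three states and standard features. Both examples below are solved exactly.

Consider first the deterministic chain $3\to2\to1\to x^*$, started at $3$, with reward $1$ at each step and features $\phi(x)=(1,x)$. By \eqref{eq:psi}, the residuals $\psi_z(x)-z\psi_z(x-1)$, with state $0$ read as $x^*$, are proportional to $(1,-2,1)$. Requiring $\psi_z$ to be affine on $X$ gives the factor $-z(1-z)^2/(z^2-4z+6)$, and so
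\[
F(z)=z^3-\frac{z(1-z)^4}{z^2-4z+6}.
\]
The value function is exact, and $\tV$ equals $-2/3$, $2/3$ and $0$ at the states $1$, $2$ and $3$. The last value agrees with Theorem~\ref{th:initial}. Yet at that same initial state the fourth central moment is $-8$, and the estimate of $\Pr(B=1)$ is $-1/6$.

Next, take the paths $c\to a\to x^*$ and $b\to x^*$, each started with probability $1/2$. Let $r(c)=r(a)=1$ and $r(b)=-1$, and use the cells $\{a,b\}$ and $\{c\}$ for both moments. Both schemes give $\tJ=0$ and $\tM=1$ on $\{a,b\}$, and $\tJ(c)=1+\lambda$. The plug-in scheme gives $\tM(c)=2$, while the joint scheme gives $\tM(c)=2+2\lambda$. Therefore
\[
\tV_{\text{plug-in}}(c)=2-(1+\lambda)^2,\qquad \tV_{\text{joint}}(c)=1-\lambda^2,\qquad V(c)=0 .
\]
At $\lambda=0.9$ the two estimates are $-1.61$ and $0.19$. Non-overlapping tiles with this $\lambda$ are the configuration of the pinball experiment of \citet{tamar13}. That configuration carries no guarantee of nonnegativity, and acquires one when the trace $e'$ is added.

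\section{Conclusion}\label{sec:conclusion}

This work identified what linear TD retains of a probability distribution. At the initial state it keeps the mean and the bound on the modulus of the characteristic function, whose only consequence for the moments is a nonnegative variance. Keeping that inequality at all states requires signed aggregation.

Several cases remain open. For periodic returns we have only the necessary conditions of Theorem~\ref{th:main}(a). On a fixed stochastic chain, Theorem~\ref{th:features}(b) uses rewards that depend on the transition, and more features may be safe if only state rewards are allowed. Finally, our arguments are for undiscounted returns. Discounting couples different frequencies of the characteristic function, and we do not know the attainable set in that case.

\newpage
\appendix
\noindent\textbf{Supplementary Material}

\section{Proof of Theorem \ref{th:plugin}}\label{app:plugin}
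\begin{proof}
Let $p=N^\dagger1$, which is a positive function.

Suppose that $\tV\ge0$ for every reward, and use the rewards \eqref{eq:test}. For $\epsilon=0$ we have $\delta=0$ and the two schemes coincide, so $S_JS_J\subset S_M$ as before. For general $\epsilon$, \eqref{eq:Vplugin} gives
\[
\tV=2\epsilon\,UN(fg)+\epsilon^2\,UN(g^2).
\]
Hence $N(fg)\perp S_M$ whenever $f\in S_J$ and $g\perp N^\dagger S_J$. Equivalently,
\begin{equation}\label{eq:module}
S_J\,(N^\dagger S_M)\subset N^\dagger S_J .
\end{equation}
Since $1\in S_J$, \eqref{eq:module} gives $S_M\subset S_J$, and $S_JS_J\subset S_M$ gives $S_J\subset S_M$. The common space $S$ is an algebra containing $1$, hence an aggregation. Now \eqref{eq:module} gives $pS\subset N^\dagger S$, and the dimensions agree, so
\begin{equation}\label{eq:lump}
N^\dagger S=pS .
\end{equation}
For an aggregation, \eqref{eq:lump} says that $(N^\dagger\phi_M)/p$ is constant on each cell. As $p$ is a fixed linear combination of the coordinates of $N^\dagger\phi_M$, this is equivalent to the stated proportionality.

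Conversely, an aggregation that satisfies \eqref{eq:lump} satisfies \eqref{eq:module}. Then $N(\tJ\bar\delta)\perp S$, and \eqref{eq:Vplugin} becomes $\tV=\Pi_M(N\overline{\delta^2}+P^{(\lambda)}\tV)$. Nonnegativity follows as in Theorem~\ref{th:features}(a).

The constants and $\R^n$ satisfy \eqref{eq:lump} on every chain. For the remaining claim, note that on a deterministic chain every reward is a state reward, so $S_J=S_M$ must be an aggregation. Suppose that one cell contains states $a\ne b$ and another cell $C$ contains a state $c$. Let $c$ move to $a$, let every other state terminate, and take $\zeta$ uniform. Then $N^\dagger1_C$ is positive at $a$ and zero at $b$, which contradicts \eqref{eq:lump}.
\end{proof}

\section{Proof of Lemma \ref{lem:real}}\label{app:real}

We use the following case of the strict Kalman--Yakubovich--Popov lemma in discrete time \citep[Theorem~2]{rantzer}. Let $K,\alpha,\beta,\mu$ be real, let $K$ have spectral radius below one, and suppose that $\mu+2\re\big(z\beta^T(I-zK)^{-1}\alpha\big)>0$ for $|z|=1$. Then there is a real symmetric $W$ with
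\begin{equation}\label{eq:kyp}
\begin{pmatrix}\mu-\beta^TW\beta&(\alpha-KW\beta)^T\\ \alpha-KW\beta&W-KWK^T\end{pmatrix}\succ0 .
\end{equation}

\begin{proof}
An admissible function is not constant, so $d\ge1$. By the maximum principle, the image of the closed disc under $F$ is a compact set that omits $-1$. For small $\epsilon=1/m$ the function
\[
h=\frac{(2+\epsilon)(1-F)}{1+(1+\epsilon)F}
\]
therefore has no pole in the closed disc. It has degree $d$, it satisfies the first identity in \eqref{eq:cayley}, and $h(1)=0$, $h'(1)=-\mu$. A direct computation gives
\[
\re h=\frac{2+\epsilon}{|1+(1+\epsilon)F|^2}\Big[\Big(1+\frac\epsilon2\Big)(1-|F|^2)-\frac\epsilon2|1-F|^2\Big].
\]
On the circle, $1-|F|^2\ge c|1-z|^2$ and $|1-F|\le C|1-z|$ for some $C$. Fixing $\epsilon\le c/C^2$, we obtain $\re h\ge c'|1-z|^2$ there, with $c'>0$.

Define
\[
g(z)=\frac{(1-z)\mu-h(z)}{(1-z)^2}.
\]
The numerator has a double zero at $1$. Thus $g$ is a real polynomial of degree at most $d-1$ divided by a real polynomial of degree at most $d$ with no zero in the closed disc. The companion form gives $g(z)=\beta^T(I-zK)^{-1}\alpha$, with $K\in\R^{d\times d}$ of spectral radius below one. This is the second identity in \eqref{eq:cayley}.

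On the circle we have $(1-z)^2=-z|1-z|^2$ and $2\re(1-z)=|1-z|^2$. Hence
\[
2\re h(z)=|1-z|^2\big(\mu+2\re(zg(z))\big).
\]
So $\mu+2\re(zg(z))\ge2c'$ on the circle, including $z=1$ by continuity. Averaging over the circle shows that $\mu>0$.

Let $W$ be as in \eqref{eq:kyp}. Since $W-KWK^T\succ0$ and $K^j\to0$, we have $W\succ0$. Replace $K,\alpha,\beta$ by $W^{-1/2}KW^{1/2}$, $W^{-1/2}\alpha$, $W^{1/2}\beta$. This leaves $g$ unchanged and gives \eqref{eq:kyp} with $W=I$. The matrix in \eqref{eq:kyp} is then the Schur complement of the last diagonal block of \eqref{eq:gram} at $\eta=0$. Therefore $\Sigma\succ0$ at $\eta=0$, and also for small $\eta>0$.
\end{proof}

\section{Proof of Theorem \ref{th:main}(b)}\label{app:signed}
\begin{proof}
We first factor $F$. Let
\[
\Theta(z)=z^j\prod_a\frac{z-a}{1-az},
\]
where $j\ge1$ and $a$ runs over the poles of $F$ in the open disc, with multiplicity. These poles are closed under conjugation. Hence $\Theta$ is real, $|\Theta|=1$ on the circle, $\Theta(1)=1$ and $\Theta(1/z)=1/\Theta(z)$. For $0<\eta<1$ put
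\[
F_1(z)=F(z)\Theta(z)\frac{1-\eta/z}{1-\eta},\qquad F_2(z)=\Theta(z)\frac{1-\eta}{1-\eta z}.
\]
Neither function has a pole in the closed disc, and $F(z)=F_1(z)F_2(1/z)$. With $\kappa=\eta/(1-\eta)^2$ we have on the circle
\[
|F_1|^2\le(1-c|1-z|^2)(1+\kappa|1-z|^2),\qquad |F_2|^2=(1+\kappa|1-z|^2)^{-1}.
\]
Both functions are thus admissible once $\kappa<c$.

The means $\mu_i=F_i'(1)$ satisfy $\mu_1-\mu_2=F'(1)$, and each grows by one when $j$ does. Let $B\sim\rho$ have positive and negative parts $B^+$ and $B^-$, and choose $j$ so that $\mu_2\ge\E B^-$. Let $Z$ be a finitely valued nonnegative integer variable with mean $\mu_2-\E B^-$. Then $B^++Z$ and $B^-+Z$ have means $\mu_1$ and $\mu_2$.

The proof of part (c) gives scripts for $F_1$ and $F_2$ with these two cumulative rewards. Couple them through $(B,Z)$, negate the rewards of the second, and run it after the first. Use the features $(\phi^1_t,0)$ during the first script and $(0,\phi^2_t)$ during the second. These features are independent and span the constant, and the cumulative reward is $B$. If $A_i,b_i$ denote \eqref{eq:Ab} for the original scripts, then the new system is
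\[
A_1(z)w^1=b_1(z)\,(\phi_0^2)^Tw^2,\qquad A_2(1/z)w^2=b_2(1/z).
\]
The coupling does not enter, because $\phi^2_0$ is not random. We get $(\phi_0^2)^Tw^2=F_2(1/z)$, and the TD generating function is $(\phi^1_0)^Tw^1=F_1(z)F_2(1/z)=F(z)$.
\end{proof}

\section{Proofs of Corollaries \ref{cor:moments} and \ref{cor:landau}}\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:moments}]
Since $\sum_t\delta_t=B-\tJ(x_0)$, identity \eqref{eq:identity} gives $m_2>m_1^2$ when $B$ is not constant. For the converse, by Theorem~\ref{th:main}(b) it suffices to find an admissible function with the given moments.

Let $v=m_2-m_1^2$. Choose an integer $j>-m_1$ and $a\in(-1,1)$ with $(1+a)/(1-a)=m_1+j$, and set
\[
F_0(z)=z^{-j}\,\frac{z-a}{1-az}\cdot\frac1{1+\frac v2(2-z-1/z)} .
\]
Then $F_0(1)=1$, $F_0'(1)=m_1$, and $|F_0|=(1+\frac v2|1-z|^2)^{-1}$ on the circle. So $F_0$ has variance $v$, and $|F_0|\le1-c|1-z|^2$ with $c=v/(2+4v)$.

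Prescribing $k$ moments is the same as prescribing the Taylor polynomial of degree $k$ at $z=1$. Hence $F_0+(1-z)^2p(1-z)$ has the required moments for some real polynomial $p$ with $p(0)=0$. It remains to make the correction small on the circle.

For $\eta>0$ put $\omega=(1-z)/(1+\eta-z)$. Then $|\omega|\le1$ on the circle, and $1-z=\eta\omega/(1-\omega)$. Let $p_\eta$ be the Taylor polynomial of degree $k-2$ of $\omega\mapsto p(\eta\omega/(1-\omega))$ at $0$. Its coefficients are $O(\eta)$ because $p(0)=0$, and $p_\eta(\omega)-p(1-z)=O((1-z)^{k-1})$ near $z=1$. Thus
\[
F=F_0+(1-z)^2p_\eta(\omega)
\]
has the required moments. For small $\eta$ it satisfies $|F|\le1-\frac c2|1-z|^2$ on the circle, so it is admissible.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:landau}]
\citet{landau} proved that if $f=\sum_j a_jz^j$ is analytic with $|f|\le1$ in the disc, then $|a_0+\dots+a_k|\le G_k$. The sum equals $G_k$ for the Blaschke product $f(z)=z^kp(1/z)/p(z)$, where $p$ is the Taylor polynomial of degree $k$ of $(1-z)^{-1/2}$.

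The two bounds follow from Theorem~\ref{th:main}(a) and the maximum principle. For sharpness, note that the extremal $f$ is real and $f(1)=1$. For $0<\eta<1$ and $a=1-\eta$, the functions
\[
f(z)\frac{1-\eta}{1-\eta z}\qquad\text{and}\qquad f(z)\frac{1-\eta}{1-\eta z}\cdot\frac{z-a}{1-az}
\]
are admissible and have no pole in the disc. By Theorem~\ref{th:main}(c) they are TD generating functions of problems with rewards in $\{0,1\}$. As $\eta\to0$, their coefficients converge to those of $f$ and $-f$, respectively.
\end{proof}

\end{document}
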